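# A short proof of the minimum principle sufficiency theorem

Claude

*Autonomous unpublished manuscript*

Ferris and Mangasarian proved that a solvable convex quadratic program has minimum principle sufficiency exactly when it has a weak sharp minimum, and exactly when the range of its Hessian satisfies a normal cone inclusion. For a feasible monotone linear complementarity problem they proved that these properties are also equivalent to the existence of a nondegenerate solution. We give a short, self-contained proof of both theorems. It rests on the fact that a weak sharp minimizer remains optimal when the objective is tilted slightly by a linear function that is constant on the solution set. One choice of tilt gives the normal cone inclusion, and another gives strictly complementary multipliers. The complementarity theorem is then a corollary of the quadratic programming theorem. Beyond elementary convexity, only the Minkowski–Weyl theorem and the Farkas lemma are used.

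*Key words:* Minimum principle, weak sharp minima, strict complementarity, quadratic programs, linear complementarity.

## 1. Introduction

If the objective of a differentiable convex program is linearized at a solution, every solution of the program solves the linearized problem. The linearized problem may have other solutions too: for $\min_{x\ge 0}(x-1)^2$, every feasible point solves it. When it has no others, the program is said to have the *minimum principle sufficiency* (MPS) property. Ferris and Mangasarian characterized this property for solvable convex quadratic programs [6, Theorem 6]. Their principal result [6, Theorem 13] adds that a feasible monotone linear complementarity problem (LCP) has the property if and only if it has a nondegenerate solution. We prove both theorems in full.

The proof in [6] has several independent parts. For quadratic programs it uses the theorems of the alternative of Farkas, Motzkin and Stiemke, together with the strict complementarity theorem of Goldman and Tucker [9]. The equivalence with weak sharp minima is referred to separate work of Burke and Ferris; see [1]. For the LCP, one direction is quoted from [12], and the other is proved by dualizing a further linear program, since the quadratic programming theorem concerns a different notion of nondegeneracy. Extensions to affine variational inequalities and beyond are given by Ferris and Pang [7] and by Sznajder and Gowda [15]; see also [5, Chapter 6]. We do not treat these extensions, and our step-by-step comparison is with [6].

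Section 2 deals with quadratic programs. We pass from MPS to a weak sharp minimum by deleting generators of the feasible polyhedron (Lemma 1). A single tilting argument (Lemma 2) then yields both the normal cone inclusion and nondegeneracy, and the converses are direct computations (Theorem 3). In Section 3 one inner product (Lemma 4) shows that the two notions of nondegeneracy agree for a monotone LCP, so that no second argument is needed (Theorem 5). We do not use the theorems of Motzkin, Stiemke or Goldman–Tucker, Hoffman's error bound [10], or any result of [1, 6, 12]. The Goldman–Tucker theorem comes out as the case of a zero Hessian.

The lemmas themselves are not new, although we prove each one. Lemma 1 is the weak sharpness of linear programs [13], which also follows from [10]. Lemma 2 is essentially the easy half of the normal cone characterization of weak sharp minima in [1], and is in the spirit of the exact perturbations of [13]. The computation in Lemma 4 is the classical one of Dorn [4] and Cottle [2] for proving that an LCP is solvable; see [3, Section 3.1]. Our contribution is the way they are combined: nondegeneracy is read off from a tilt by the sum of the active constraints, and is carried to the LCP by the term $\langle u,v\rangle$ in Lemma 4.

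We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean inner product, norm and distance, and $e$ for a vector of ones. The range of a matrix $H$ is $\operatorname{span}H$. For a vector $g$, $\operatorname{cone}g=\{\lambda g\mid\lambda\ge0\}$. The normal cone to a convex set $S$ at $z\in S$ is $N(z|S)=\{\nu\mid\langle\nu,x-z\rangle\le0\ \forall x\in S\}$. The *minimum principle* says that $z\in S$ minimizes a differentiable convex function $\varphi$ on $S$ if and only if $-\nabla\varphi(z)\in N(z|S)$. We use two textbook facts [14, Sections 19 and 22].

- **Minkowski–Weyl.** The nonempty polyhedra are exactly the sums of the convex hull of a nonempty finite set and a finitely generated convex cone. In particular, a linear image of a polyhedron is a polyhedron.
- **Farkas.** A vector $a$ equals $C^{\mathrm T}y$ for some $y\ge0$ if and only if $\langle a,h\rangle\ge0$ whenever $Ch\ge0$.

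## 2. Convex quadratic programs

Consider the program
$$\min_{x\in S}f(x),\qquad f(x)=\tfrac12\langle x,Hx\rangle+\langle d,x\rangle,\qquad S=\{x\in\mathbb R^n\mid Bx\ge c\},\tag{1}$$
where $H$ is symmetric positive semidefinite. We assume that its solution set $\bar S$ is nonempty. The constraints $Ax\ge b$, $x\ge0$ of [6] are the case $B=\begin{bmatrix}A\\ I\end{bmatrix}$, $c=(b,0)$.

For $z\in S$, let $B_z$ consist of the rows of $B$ that are active at $z$. The feasible directions at $z$ are the $h$ with $B_zh\ge0$, so the Farkas lemma gives
$$N(z|S)=\{-B_z^{\mathrm T}y\mid y\ge0\}.\tag{2}$$
Thus $x\in S$ solves (1) if and only if it has a *multiplier*, that is, a vector $y\ge0$ with $\nabla f(x)=B^{\mathrm T}y$ and $\langle y,Bx-c\rangle=0$. We then call $(x,y)$ a *primal-dual solution*. It is *nondegenerate* if $y+Bx-c>0$.

For $z\in\bar S$ and $x\in S$, both terms on the right of
$$f(x)-f(z)=\langle\nabla f(z),x-z\rangle+\tfrac12\langle x-z,H(x-z)\rangle\tag{3}$$
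are nonnegative. So $x\in\bar S$ if and only if both vanish, and the second vanishes if and only if $Hx=Hz$. Hence, as in [11], $\nabla f$ has a constant value $g$ on $\bar S$, and for every $z\in\bar S$,
$$F:=\operatorname*{argmin}_{x\in S}\langle g,x\rangle=\{x\in S\mid\langle g,x-z\rangle=0\},\qquad \bar S=\{x\in F\mid Hx=Hz\}.\tag{4}$$

The MPS property is the inclusion $F\subseteq\bar S$. The program has a *weak sharp minimum* if, for some $\alpha>0$,
$$f(x)-\min_S f\ \ge\ \alpha\operatorname{dist}(x,\bar S)\qquad\forall x\in S.$$
A change of norm affects only $\alpha$.

**Lemma 1.** *Let $z\in F$. There is an $\alpha>0$ such that $\langle g,x-z\rangle\ge\alpha\operatorname{dist}(x,F)$ for all $x\in S$.*

**Proof.** Apply the Minkowski–Weyl theorem to $S-z$, which contains $0$. It gives vectors $h_1,\dots,h_l$ and $k\le l$ with
$$S=\Big\{z+\sum_{j=1}^l t_jh_j\ \Big|\ t\ge0,\ t_1+\dots+t_k\le1\Big\}.$$
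Since $z+h_j\in S$, we have $\langle g,h_j\rangle\ge0$ for all $j$. Let $J=\{j\mid\langle g,h_j\rangle>0\}$, and choose $\alpha>0$ with $\langle g,h_j\rangle\ge\alpha\|h_j\|$ for $j\in J$. Given $x=z+\sum t_jh_j\in S$, delete the terms with $j\in J$. The resulting point $p$ lies in $F$, and
$$\langle g,x-z\rangle=\sum_{j\in J}t_j\langle g,h_j\rangle\ge\alpha\sum_{j\in J}t_j\|h_j\|\ge\alpha\|x-p\|.\qquad\square$$

The next lemma is the tilting argument.

**Lemma 2.** *Suppose that (1) has a weak sharp minimum and that $\langle a,\cdot\rangle$ is constant on $\bar S$. Then there is an $\varepsilon>0$ such that $\varepsilon a-g\in N(z|S)$ for all $z\in\bar S$.*

**Proof.** Choose $\varepsilon>0$ with $\varepsilon\|a\|\le\alpha$. If $x\in S$ and $p$ is the point of $\bar S$ nearest to $x$, then
$$f(x)-f(z)\ge\alpha\|x-p\|\ge\varepsilon\langle a,x-p\rangle=\varepsilon\langle a,x-z\rangle .$$
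So $z$ minimizes $f-\varepsilon\langle a,\cdot\rangle$ on $S$, and the minimum principle gives the claim. $\square$

We can now prove [6, Theorem 6].

**Theorem 3.** *For the solvable convex quadratic program (1), conditions* (i)–(iv) *are equivalent, and each implies* (v).

(i) *The MPS property holds.*

(ii) *The program has a weak sharp minimum.*

(iii) *For each $z\in\bar S$, $\operatorname{span}H\subseteq N(z|S)+\operatorname{cone}g$. Equivalently, $Hh=0$ whenever $B_zh\ge0$ and $\langle g,h\rangle\le0$.*

(iv) *For each $z\in\bar S$, $\operatorname{span}H\subseteq N(z|S)+\operatorname{span}g$.*

(v) *There is a nondegenerate primal-dual solution $(\hat x,\hat y)$.*

*Conversely,* (v) *implies* (i)–(iv) *provided that $\operatorname{span}H\subseteq\operatorname{span}N(\hat x|S)+\operatorname{span}g$, or equivalently*
$$B_{\hat x}h=0,\ \ \langle g,h\rangle=0\quad\Longrightarrow\quad Hh=0.\tag{5}$$

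**Proof.** By (2), the inclusion in (iii) says that every vector in the subspace $\operatorname{span}H$ is a nonnegative combination of the rows of $B_z$ and $-g$. The second form of (iii) is therefore the Farkas lemma. The two forms of (5) correspond under orthogonal complementation.

(i)⇒(ii). Here $F=\bar S$. For $z\in\bar S$ and $x\in S$, (3) and Lemma 1 give $f(x)-f(z)\ge\langle g,x-z\rangle\ge\alpha\operatorname{dist}(x,\bar S)$.

(ii)⇒(iii). For any $h$, the function $x\mapsto\langle Hh,x\rangle=\langle h,Hx\rangle$ is constant on $\bar S$ by (4). Lemma 2 with $a=Hh$ gives $Hh\in N(z|S)+\varepsilon^{-1}g$.

(iii)⇒(iv). This is immediate.

(iv)⇒(i). Let $x\in F$ and $z\in\bar S$. By (iv), $\nabla f(x)=g+H(x-z)=\nu+\lambda g$ with $\nu\in N(z|S)$ and $\lambda\in\mathbb R$. By convexity,
$$f(x)-f(z)\le\langle\nabla f(x),x-z\rangle=\langle\nu,x-z\rangle\le0 .$$

(ii)⇒(v). Choose $\hat x\in\bar S$ with as few active constraints as possible. These constraints are active at every $x\in\bar S$, for otherwise the solution $(x+\hat x)/2$ would have fewer. So Lemma 2 applies to $a=B_{\hat x}^{\mathrm T}e$, and with (2) it gives
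$$g=B_{\hat x}^{\mathrm T}(y+\varepsilon e)\qquad\text{for some }y\ge0,\ \varepsilon>0 .$$
Extending $y+\varepsilon e$ by zeros gives a multiplier that is positive on every active constraint.

(v) and (5)⇒(i). If $x\in F$, then $0=\langle g,x-\hat x\rangle=\langle\hat y,Bx-c\rangle$. Since $\hat y$ is positive on the constraints active at $\hat x$, these are also active at $x$, so $B_{\hat x}(x-\hat x)=0$. Now (5) gives $Hx=H\hat x$, and $x\in\bar S$ by (4). $\square$

The example in the introduction satisfies (v) but not (i), so (5) cannot be omitted.

**Remark.** In [6], condition (v) is phrased in terms of the dual program
$$\max\{-\tfrac12\langle x,Hx\rangle+\langle b,u\rangle\mid v:=Hx-A^{\mathrm T}u+d\ge0,\ u\ge0\}.$$
This is the same condition. Put $y=(u,v)$. The primal objective at $x'\in S$ exceeds the dual objective at a feasible $(x,u)$ by
$$\tfrac12\langle x'-x,H(x'-x)\rangle+\langle y,Bx'-c\rangle\ge0 .$$
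Multipliers exist, so the optimal values agree. Hence $x$ is primal optimal and $(x,u)$ is dual optimal exactly when $(x,y)$ is a primal-dual solution in our sense. The inequality $y+Bx-c>0$ then reads $u+Ax-b>0$, $v+x>0$, as in [6].

## 3. Monotone linear complementarity problems

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in\mathbb R^n$. The LCP asks for $x$ with
$$x\ge0,\qquad w:=Mx+q\ge0,\qquad\langle x,w\rangle=0.\tag{6}$$
A solution is *nondegenerate* if $x+w>0$. We associate with (6) the program (1) given by
$$f(x)=\langle x,Mx+q\rangle,\qquad S=\{x\mid Mx+q\ge0,\ x\ge0\},\qquad H=M+M^{\mathrm T}.\tag{7}$$
A multiplier at $x\in S$ is now a pair $(u,v)\ge0$ with
$$w+M^{\mathrm T}x=M^{\mathrm T}u+v,\qquad\langle u,w\rangle=\langle v,x\rangle=0.\tag{8}$$

**Lemma 4.** *If $x\in S$ and $(u,v)\ge0$ satisfy (8), then $\langle x,w\rangle=\langle u,v\rangle=0$.*

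**Proof.** Since $v-w=M^{\mathrm T}(x-u)$,
$$0\le\langle x-u,v-w\rangle=-\langle x,w\rangle-\langle u,v\rangle ,$$
and all four vectors are nonnegative. $\square$

The first equality of Lemma 4 will give solvability, and the second nondegeneracy. The result is [6, Theorem 13].

**Theorem 5.** *Let $M$ be positive semidefinite and let the set $S$ in (7) be nonempty. Then the LCP (6) is solvable, and its solution set is $\bar S=\operatorname{argmin}_Sf$. Each of the conditions* (i)–(iv) *of Theorem 3 holds for (7) if and only if the LCP has a nondegenerate solution.*

**Proof.** *Solvability.* That $f\ge0$ attains its minimum on $S$ is a case of the Frank–Wolfe theorem [8]; we include an argument. Write $f(x)=\|Lx\|^2+\langle q,x\rangle$, where $L^{\mathrm T}L=H/2$. It suffices to minimize $\varphi(r,s)=\|r\|^2+s$ on the polyhedron $P=\{(Lx,\langle q,x\rangle)\mid x\in S\}$, where $\varphi\ge0$. A nonempty sublevel set of $\varphi$ in $P$ is closed and convex. It contains no ray, because $\varphi$ is bounded on it but is a nonconstant polynomial along every ray. It is therefore compact [14, Theorem 8.4], and the minimum is attained.

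A minimizer has a multiplier, so the minimum is $0$ by Lemma 4. Thus $\bar S$ is the solution set of (6), and Theorem 3 applies.

*Conditions* (i)–(iv) *imply nondegeneracy.* Theorem 3 gives a solution $x$ and a multiplier with $u+w>0$ and $v+x>0$. If $x_i=w_i=0$ for some $i$, then $u_iv_i>0$, contrary to Lemma 4. So $x+w>0$.

*Nondegeneracy implies* (i)–(iv). Let $x$ solve (6) with $x+w>0$. Then $(u,v)=(x,w)$ satisfies (8) and gives (v). Condition (5) holds at $x$ automatically. Indeed, for each $i$ one of the constraints $x_i\ge0$, $w_i\ge0$ is active, so $B_xh=0$ forces $h_i(Mh)_i=0$ for all $i$. Then $\langle h,Hh\rangle=0$, and so $Hh=0$. Theorem 3 completes the proof. $\square$

Lemma 1 also gives the finite termination property [6, Corollary 14], in the uniform form stated at the end of [6].

**Corollary 6.** *Suppose that (1) has the MPS property, as (7) does for a monotone LCP with a nondegenerate solution. Then there is a $\delta>0$ such that*
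$$\operatorname*{argmin}_{x'\in S}\langle\nabla f(x),x'\rangle\subseteq\bar S\qquad\text{whenever }\operatorname{dist}(x,\bar S)\le\delta .$$

**Proof.** Take $\alpha$ from Lemma 1 and $\delta>0$ with $\delta\|H\|<\alpha$, so that $\|\nabla f(x)-g\|<\alpha$. If $x'\in S\setminus\bar S$ and $p$ is the point of $\bar S=F$ nearest to $x'$, then
$$\langle\nabla f(x),x'-p\rangle\ge\big(\alpha-\|\nabla f(x)-g\|\big)\,\|x'-p\|>0 .$$
So $x'$ is not a minimizer. $\square$
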